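# A Short Proof of Strong Convergence for Halpern-type Preconditioned Proximal Point Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Zhang, and Wang recently showed that the Halpern-type preconditioned proximal point (HPPP) algorithm converges strongly to the solution nearest to the anchor in the seminorm of the preconditioner. Their proof passes through boundedness, asymptotic regularity, a variational inequality, and weak compactness. We give a short, self-contained proof that uses none of these steps. One recursive estimate, obtained from a quadratic penalty, shows that the iterates are Cauchy. The existence and uniqueness of the nearest solution follow from the same estimate. Moreover, two hypotheses of the original theorem, on weak cluster points and on consecutive anchor coefficients, are not needed.

**Key words.** Halpern iteration, degenerate preconditioner, strong convergence, quadratic penalty

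## 1. Introduction

Many convex models in imaging lead, through their primal-dual optimality conditions, to the problem

$$
\text{find } u\in\mathcal H \text{ with } 0\in\mathcal Au, \tag{1.1}
$$

where $\mathcal A$ is a set-valued operator on a real Hilbert space $\mathcal H$. Bredies et al. [2] studied splitting methods for (1.1) as iterations of $\mathcal T=(\mathcal M+\mathcal A)^{-1}\mathcal M$, where the preconditioner $\mathcal M$ may have a kernel. In general such iterations converge only weakly. Zhang, Zhang, and Wang [18] therefore added Halpern's anchoring [6] and obtained the HPPP algorithm

$$
u^{k+1}=\mu_{k+1}a+(1-\mu_{k+1})\mathcal Tu^k,\qquad a,u^0\in\mathcal H,\quad \mu_k\in[0,1]. \tag{1.2}
$$

Their main result [18, Theorem 3.1] states that $u^k$ converges strongly to the fixed point of $\mathcal T$ nearest to $a$ in the $\mathcal M$-seminorm. Besides $\mu_k\to0$ and $\sum_k\mu_k=\infty$, it assumes that all weak cluster points of $\{u^k\}$ are fixed points and that

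$$
\frac{\mu_{k+1}-\mu_k}{\mu_k}\to0\quad\text{or}\quad\sum_k|\mu_{k+1}-\mu_k|<\infty. \tag{1.3}
$$

The proof in [18] follows the classical scheme found, for example, in Xu [16]. Sun et al. [13] treated $\mu_k=1/(k+1)$ by factoring $\mathcal M$ and applying Wittmann's theorem [15] to a reduced operator. Yang et al. [17] recently analyzed an inexact relaxed version in finite dimensions. For $\mathcal M=I$, condition (1.3) is known to be unnecessary by work of Chidume and Chidume [3], Suzuki [14], and Saejung [11]; see also Aoyama and Toyoda [1] and Sipoş [12]. These results can be transferred to (1.2) by completing $\mathcal H/\ker\mathcal M$, but that route leaves the convergence argument inside the quoted theorem. Our aim is to simplify the argument itself.

We borrow two ideas. The first is to minimize the distance to the anchor approximately, over approximate fixed points. Kohlenbach [7], Ferreira, Leuştean, and Pinto [5], and Pinto [9] used it to remove weak compactness from quantitative convergence proofs, and their work is the closest to ours in method. The second is the function $x\mapsto\limsup_n\|x-v^n\|^2$ attached to a bounded sequence. It goes back to Edelstein's asymptotic centers [4], and functions of this kind are standard in fixed point theory; see Reich [10].

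This note makes two contributions.

1. **A direct proof.** The two terms subtracted in one Halpern step add up to a quadratic penalty for the nearest fixed point problem. We compare the iterates with near-minimizers of this penalty, so the limit need not be constructed in advance. The only nonalgebraic property of $\mathcal H$ that the convergence argument uses is completeness.
2. **Fewer hypotheses.** The same proof gives the full conclusion of [18, Theorem 3.1] without (1.3) and without the cluster point assumption. It requires neither maximality of $\mathcal A$ nor a closed range of $\mathcal M$.

Section 2 fixes the setting and records three elementary formulas. Section 3 proves the theorem and compares the proof with earlier ones. Section 4 concludes.

## 2. Preliminaries

For a bounded, linear, self-adjoint, positive semidefinite operator $\mathcal M$ on $\mathcal H$, write $\langle x,y\rangle_{\mathcal M}=\langle\mathcal Mx,y\rangle$ and $\|x\|_{\mathcal M}=\langle x,x\rangle_{\mathcal M}^{1/2}$. This is a continuous seminorm. Expanding the squares gives, for $a,y,v\in\mathcal H$ and $\mu\in[0,1]$,

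$$
\|\mu a+(1-\mu)y-v\|_{\mathcal M}^2=\mu\|a-v\|_{\mathcal M}^2+(1-\mu)\big(\|y-v\|_{\mathcal M}^2-\mu\|y-a\|_{\mathcal M}^2\big). \tag{2.1}
$$

**Definition 2.1** ([2]). Such an $\mathcal M$ is an *admissible preconditioner* for $\mathcal A:\mathcal H\to2^{\mathcal H}$ if $\mathcal T=(\mathcal M+\mathcal A)^{-1}\mathcal M$ has exactly one value at every point of $\mathcal H$.

In that case $\mathcal Tp=p$ is equivalent to $\mathcal Mp\in\mathcal Mp+\mathcal Ap$, so $\operatorname{Fix}(\mathcal T)=\operatorname{zer}\mathcal A$.

**Definition 2.2** ([2]). The operator $\mathcal M^{-1}\mathcal A$ is *$\mathcal M$-monotone* if $\langle w-w',z-z'\rangle_{\mathcal M}\ge0$ whenever $\mathcal Mw\in\mathcal Az$ and $\mathcal Mw'\in\mathcal Az'$.

The next two inequalities are known from [2]. We include their verification.

**Lemma 2.3.** *Suppose that $\mathcal M$ is admissible, $\mathcal M^{-1}\mathcal A$ is $\mathcal M$-monotone, and $(\mathcal M+\mathcal A)^{-1}$ is $L$-Lipschitz. Put $C=L\|\mathcal M\|^{1/2}$. Then, for all $x,y\in\mathcal H$,*

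$$
\|\mathcal Tx-\mathcal Ty\|_{\mathcal M}^2+\|(x-\mathcal Tx)-(y-\mathcal Ty)\|_{\mathcal M}^2\le\|x-y\|_{\mathcal M}^2, \tag{2.2}
$$

$$
\|\mathcal Tx-\mathcal Ty\|\le C\|x-y\|_{\mathcal M}. \tag{2.3}
$$

*Proof.* By definition, $\mathcal M(x-\mathcal Tx)\in\mathcal A(\mathcal Tx)$, and likewise for $y$. Hence the two vectors on the left of (2.2) have nonnegative $\mathcal M$-inner product. Their sum is $x-y$, which gives (2.2). For (2.3), we have $\|\mathcal Tx-\mathcal Ty\|\le L\|\mathcal M(x-y)\|\le C\|x-y\|_{\mathcal M}$. ∎

## 3. Halpern-type preconditioned proximal point (HPPP)

Consider the squared distance from an iterate $u$ to a fixed point. In one step of (1.2), formulas (2.1) and (2.2) subtract, up to the factor $1-\mu$, the quantity

$$
\mu\|\mathcal Tu-a\|_{\mathcal M}^2+\|u-\mathcal Tu\|_{\mathcal M}^2.
$$

This is $\mu$ times a penalty function with weight $1/\mu$ on the constraint $u=\mathcal Tu$. We bound it below by an infimum over the whole space, which requires no information about $u$.

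### 3.1. Convergence analysis

**Theorem 3.1.** *Let $\mathcal M$ be an admissible preconditioner for $\mathcal A:\mathcal H\to2^{\mathcal H}$. Suppose that $\operatorname{zer}\mathcal A\ne\emptyset$, that $\mathcal M^{-1}\mathcal A$ is $\mathcal M$-monotone, and that $(\mathcal M+\mathcal A)^{-1}$ is $L$-Lipschitz. Let $a,u^0\in\mathcal H$, and let $\{\mu_k\}\subset[0,1]$ satisfy*

*(i) $\mu_k\to0$,*

*(ii) $\sum_k\mu_k=\infty$.*

*Then $\|\cdot-a\|_{\mathcal M}$ has a unique minimizer $u^*$ on $\operatorname{Fix}(\mathcal T)$, and the sequence (1.2) converges strongly to $u^*$.*

*Proof.* **Step 1: the comparison function.** For $n\ge1$, set

$$
d_n=\inf_{v\in\mathcal H}\big\{\|\mathcal Tv-a\|_{\mathcal M}^2+n\|v-\mathcal Tv\|_{\mathcal M}^2\big\},\qquad d=\sup_n d_n.
$$

Taking $v$ to be a fixed point shows that

$$
d\le\|p-a\|_{\mathcal M}^2\qquad\text{for all }p\in\operatorname{Fix}(\mathcal T). \tag{3.1}
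$$

In particular, $d$ is finite. Choose any sequence $\{v^n\}$ with

$$
\|\mathcal Tv^n-a\|_{\mathcal M}^2+n\|v^n-\mathcal Tv^n\|_{\mathcal M}^2\le d+\tfrac1n. \tag{3.2}
$$

Then $\|\mathcal Tv^n\|_{\mathcal M}$ is bounded and $\|v^n-\mathcal Tv^n\|_{\mathcal M}\to0$. Hence

$$
\varphi(x):=\limsup_{n\to\infty}\|x-v^n\|_{\mathcal M}^2=\limsup_{n\to\infty}\|x-\mathcal Tv^n\|_{\mathcal M}^2
$$

is finite for every $x$. Taking upper limits in (3.2), in (2.2) with $y=v^n$, and in the triangle inequality gives, respectively,

$$
\varphi(a)\le d,\qquad
\varphi(\mathcal Tx)+\|x-\mathcal Tx\|_{\mathcal M}^2\le\varphi(x),\qquad
\|x-y\|_{\mathcal M}\le\sqrt{\varphi(x)}+\sqrt{\varphi(y)}. \tag{3.3}
$$

**Step 2: $\varphi(u^k)\to0$.** Given $\varepsilon>0$, fix $m$ with $d-d_m<\varepsilon$. By (i), there is $K$ such that, for all $k\ge K$, the number $\mu=\mu_{k+1}$ satisfies $m\mu\le1$ and $d-(1-\mu)d_m\le\varepsilon$. For these $k$,

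$$
\begin{aligned}
\varphi(u^{k+1})
&\le\mu\varphi(a)+(1-\mu)\big(\varphi(\mathcal Tu^k)-\mu\|\mathcal Tu^k-a\|_{\mathcal M}^2\big)\\
&\le\mu d+(1-\mu)\big(\varphi(u^k)-\|u^k-\mathcal Tu^k\|_{\mathcal M}^2-\mu\|\mathcal Tu^k-a\|_{\mathcal M}^2\big)\\
&\le\mu d+(1-\mu)\big(\varphi(u^k)-\mu d_m\big)\\
&\le(1-\mu)\varphi(u^k)+\mu\varepsilon.
\end{aligned}
$$

The first line is the upper limit of (2.1) with $y=\mathcal Tu^k$ and $v=v^n$. The second uses (3.3). The third uses $1\ge m\mu$ and the definition of $d_m$. Subtracting $\varepsilon$ and iterating, we obtain

$$
\varphi(u^k)-\varepsilon\le\big(\varphi(u^K)-\varepsilon\big)\prod_{j=K+1}^k(1-\mu_j)\qquad(k>K).
$$

The product tends to $0$ by (ii). Since $\varepsilon$ is arbitrary, $\varphi(u^k)\to0$.

**Step 3: the limit.** By (2.3) and (3.3),

$$
\|\mathcal Tu^k-\mathcal Tu^l\|\le C\Big(\sqrt{\varphi(u^k)}+\sqrt{\varphi(u^l)}\Big).
$$

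So $\{\mathcal Tu^k\}$ is Cauchy in $\mathcal H$ and has a strong limit $u^*$. By (1.2) and (i), also $u^k\to u^*$. Since $\mathcal T$ is continuous by (2.3), $\mathcal Tu^*=u^*$. Letting $k\to\infty$ in $\|u^k-a\|_{\mathcal M}\le\sqrt{\varphi(u^k)}+\sqrt d$ gives $\|u^*-a\|_{\mathcal M}^2\le d$. By (3.1), $u^*$ is a minimizer.

Finally, let $p$ be any minimizer. Then $\|p-a\|_{\mathcal M}^2\le d$, so the constant sequence $v^n=p$ satisfies (3.2). For this choice, Step 2 says that $\|u^k-p\|_{\mathcal M}\to0$. By (2.3), $\mathcal Tu^k\to\mathcal Tp=p$, and therefore $p=u^*$. ∎

**Remark 1.** Theorem 3.1 contains [18, Theorem 3.1] and its maximal monotone version [18, Proposition 3.2]. The cluster point assumption made there is now a consequence. Coefficients such as $\mu_k=(2+(-1)^k)/(3k)$, which violate both alternatives in (1.3), are also covered.

The treatment of $u^*$ in [18, Lemma B.1] starts from a given minimizer and uses convexity of $\operatorname{Fix}(\mathcal T)$. The proof above constructs the minimizer and does not use convexity. This matters for the full statement, because its hypotheses do not imply convexity.

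**Counterexample 1.** *On $\mathbb R^2$, let $\mathcal M(x,y)=(x,0)$ and $\mathcal A(x,y)=(0,y-\sin x)$. These operators satisfy the hypotheses of Theorem 3.1, but $\operatorname{Fix}(\mathcal T)$ is not convex.*

*Proof.* The map $(\mathcal M+\mathcal A)^{-1}(s,t)=(s,t+\sin s)$ is Lipschitz, and $\mathcal T(x,y)=(x,\sin x)$. If $\mathcal Mw=\mathcal Az$, then $\mathcal Mw=0$, so $\mathcal M^{-1}\mathcal A$ is $\mathcal M$-monotone. The fixed point set is the graph of the sine function. ∎

### 3.2. Compared with earlier proofs

Table 1 lists the intermediate results used in the closest earlier proofs. Several of those papers also treat relaxation, errors, varying resolvents, or quantitative bounds. We compare only the route to strong convergence.

**Table 1.** *Intermediate results in earlier proofs.*

| Proof | Setting | Intermediate results |
|---|---|---|
| [18, Theorem 3.1] | Theorem 3.1 with two extra hypotheses | Boundedness, asymptotic regularity, projection and its variational inequality, weak compactness |
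| [13, Theorem 2.7(a)] | Maximal monotone $\mathcal A$, closed range of $\mathcal M$ | Factorization of $\mathcal M$, reduced operator, Wittmann's theorem |
| [17, Theorem 4.1] | Maximal monotone $\mathcal A$ on $\mathbb R^n$ | Reduced operator, boundedness, asymptotic regularity, projection and its variational inequality, compactness |
| [12, Theorem 3.4], following [1] | No preconditioner, no condition (1.3) | Boundedness, projection, convergence of the implicit path $z_t=ta+(1-t)Tz_t$, Maingé's index selection [8] |
| [9], following [5, 7] | No preconditioner, no weak compactness | Boundedness, asymptotic regularity, approximate convexity of the fixed point set, approximate variational inequality |

The proof of Theorem 3.1 uses none of these results. It shares with earlier work the elementary formulas (2.1)–(2.3), the use of (2.3) to pass from the seminorm to the norm, and the product estimate at the end of Step 2. That estimate is the simplest case of [16, Lemma 2.5].

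## 4. Conclusions

Strong convergence of HPPP follows from one recursive estimate for the function $\varphi$ built from near-minimizers of a quadratic penalty. The estimate also yields the existence and uniqueness of the $\mathcal M$-projection of the anchor onto the solution set. It needs only $\mu_k\to0$ and $\sum_k\mu_k=\infty$ from the coefficients, and no assumption on the iterates.
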